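# Instance-Wise Convergence of Predictor-Corrector Infeasible-Interior-Point Algorithms for Monotone SDLCP: Dimension-Free Bounds and Their Limits

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Linear, convex quadratic and semidefinite programs (SDPs) are all special cases of the monotone semidefinite linear complementarity problem (SDLCP). Throughout, $n$ is the matrix size, $\epsilon\le 1/e$ is the accuracy, and $L=\log(1/\epsilon)$.

Interior-point algorithms for this problem have many search directions to choose from. These include the KSH family [7] and the MZ family [10], which contains the AHO, HRVW-KSH-M and NT directions. Shida, Shindoh and Kojima [12] (see also [6]) placed these families in one class of inexact directions. For the whole class they bounded the iterations of the Mizuno–Todd–Ye predictor-corrector algorithm [9] by $O(nL)$, and by $O(\sqrt nL)$ from a feasible start. Homogeneous reformulations attain $O(\sqrt nL)$ without a feasible start [15].

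For linear programming, more is known than worst-case bounds. The *straight-line complexity* of an instance is the least number of line segments that traverse a neighborhood of its central path. Allamigeon et al. [1] match this number for the wide neighborhood up to a factor $O(n^{1.5}\log n)$. Dadush, Ma, Natura and Végh [3] match it for the narrow neighborhood up to a constant factor. For SDP, the closest result we know is that of Kakihara, Ohara and Tsuchiya [5]. They extend the curvature integral of [13, 16] and estimate iteration counts asymptotically, as the neighborhood shrinks.

We prove instance-wise bounds for every solvable monotone SDLCP and every well-centered initial point, feasible or not. Let $N$ be the straight-line complexity of a fixed narrow neighborhood of the central path determined by that point. Every method that takes straight steps in this neighborhood needs at least $N$ steps.

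- With MZ or KSH directions and neighborhood radius at most $1/4$, the algorithm of [12] takes $O(N+L)$ iterations. The constant is independent of $n$, the data and the initial point. We also compare the algorithm with methods that use larger neighborhoods.
- With the inexact directions of [12] (fixed nonzero tolerances, $n$ large), its slowest run takes $\Theta(N+\sqrt nL)$ iterations on every instance.
- With MZ or KSH directions, a small neighborhood and a cap on the step length, the bound improves to $O(N+L/\log(2+L/N))$.
- The additive term cannot be reduced much further. On a family of SDPs with $N=1$ and $n=\Theta(L/\log L)$, every method whose steps are algebraic of degree $n^{O(1)}$ needs $\Omega(L/\log^2L)$ steps. For such methods, the constant-factor theorem of [3] does not extend to SDP.

The bounds are $O(\sqrt nL)$ when the initial point is feasible or dominates a solution. We do not lower that worst-case order.

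The main tool is Lemma 4.3. It controls a whole arc of the central path by the relative eigenvalues of its two endpoints.

## 2 Admissible Search Directions

Write $\mathcal S$, $\mathcal S_+$, $\mathcal S_{++}$ for the real symmetric, positive semidefinite and positive definite $n\times n$ matrices. Put $A\bullet B=\operatorname{Tr}A^TB$, $A\circ B=(AB+BA)/2$ and $[A,B]=AB-BA$. The norm $\|\cdot\|$ is spectral for matrices and Euclidean for vectors.

Let $\mathcal F\subset\mathcal S\times\mathcal S$ be an affine subspace of dimension $n(n+1)/2$ whose linear part $\mathcal F_0$ is monotone: $dX\bullet dY\ge0$ on $\mathcal F_0$. The problem is
$$\text{find }(X,Y)\in\mathcal F\cap(\mathcal S_+\times\mathcal S_+)\text{ with }X\bullet Y=0.\tag{1}$$
As in [12], **we assume that a solution $(X^*,Y^*)$ exists.**

Let $(X^0,Y^0)\in\mathcal S_{++}\times\mathcal S_{++}$ be the initial point. Rescaling $Y$, we take $X^0\bullet Y^0=n$. Define
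$$\mathcal F(\theta)=\mathcal F+\theta(X^0-X^*,Y^0-Y^*),$$
$$\mathcal N(\gamma,\theta)=\{(X,Y)\in\mathcal F(\theta)\cap(\mathcal S_+\times\mathcal S_+):\|X^{1/2}YX^{1/2}-\theta I\|_F\le\gamma\theta\}.$$
Any point of $\mathcal F$ in place of $(X^*,Y^*)$ gives the same $\mathcal F(\theta)$.

Let $\gamma\in(0,1)$, $\theta\in(0,1]$, $\beta\in\{0,1\}$ and $(X,Y)\in\mathcal N(\gamma,\theta)$. For a direction with $(X+dX,Y+dY)\in\mathcal F(\beta\theta)$, put
$$W=X^{1/2}YX^{1/2}/\theta,\qquad \delta=\|W-I\|_F,$$
$$A=X^{-1/2}dX\,X^{-1/2},\qquad B=X^{1/2}dY\,X^{1/2}/\theta,\qquad R=B+A\circ W+W-\beta I.$$
Fix $\kappa\in[0,1)$ and $\Lambda\ge0$. We call the direction *admissible* if
$$\|R\|_F\le\begin{cases}\kappa(1-\gamma)\|A\|+\Lambda&(\beta=0),\\ \kappa\gamma&(\beta=1).\end{cases}\tag{2}$$
We call it *accurate* if $\|R\|_F\le\delta\|A\|$.

We need two standard estimates. If $A,B\in\mathcal S$, $A\bullet B\ge0$ and $H=B+A\circ W$, then
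$$(1-\gamma)\|A\|_F\le\|H\|_F,\qquad \|A\|_F\|B\|_F\le\frac{\|H\|_F^2}{2(1-\gamma)}\sqrt{\frac{1+\gamma}{1-\gamma}}.\tag{3}$$
Indeed, the self-adjoint operator $\mathcal W:A\mapsto A\circ W$ has spectrum in $[1-\gamma,1+\gamma]$. The first estimate follows from $A\bullet H\ge A\bullet\mathcal WA$. The second follows from $\|\mathcal W^{1/2}A\|_F^2+\|\mathcal W^{-1/2}B\|_F^2\le\|\mathcal W^{-1/2}H\|_F^2$.

The class (2) has the following properties.

- By (3) and a dimension count, each $R\in\mathcal S$ is the residual of exactly one direction. The choice $R=0$ gives the HRVW-KSH-M direction.
- The directions of [12] with parameters $\kappa,\lambda$ are those with $\|R\|_F\le\kappa\gamma+(1-\beta)(\kappa+\lambda)\sqrt n$. They satisfy (2) with $\Lambda=\kappa\gamma+(\kappa+\lambda)\sqrt n$.
- The MZ and KSH families satisfy (2) with $\Lambda=0$, by the next lemma.

**Lemma 2.1.** *Let $\gamma\le1/4$. Every MZ or KSH direction is accurate. Every accurate direction is admissible with $\kappa=1/2$ and $\Lambda=0$, and has $\|R\|_F\le2\delta^2$ if $\beta=1$.*

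*Proof.* The skew-symmetric matrix $\Omega=[A,W-I]/2$ has $\|\Omega\|_F\le\delta\|A\|$.

For an MZ direction, $X\,dY+dX\,Y+XY-\beta\theta I$ is similar to a skew-symmetric matrix. It is also similar to $\theta(R+\Omega)$. Hence $\|R\|_F^2-\|\Omega\|_F^2=\operatorname{Tr}(R+\Omega)^2\le0$.

A KSH direction satisfies $X(dY+\tilde Y)+(dX+\tilde X)Y=\beta\theta I-XY$, where $\tilde X,\tilde Y$ are skew-symmetric and $\tilde X\bullet\tilde Y\ge0$. Scale them to $\tilde A,\tilde B$ as above. The skew and symmetric parts of the equation are
$$\tilde B+\tilde A\circ W=-\Omega,\qquad R=-[\tilde A,W-I]/2.$$
Pairing the first with $\tilde A$ gives $(1-\delta)\|\tilde A\|_F\le\delta\|A\|$. So $\|R\|_F\le\delta\|\tilde A\|\le\delta\|A\|$.

For an accurate direction, (2) is immediate when $\beta=0$. When $\beta=1$, (3) gives $(1-\gamma)\|R\|_F\le\delta(\delta+\|R\|_F)$. Thus $\|R\|_F\le2\delta^2\le\gamma/2$. ∎

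## 3 Predictor-Corrector Algorithms

The algorithm is that of [12], with the directions (2).

**Algorithm 3.1.**

**Step 0.** Fix $\epsilon\in(0,1/e]$, $\Lambda\ge0$, $\gamma\in(0,1)$ and $\kappa\in[0,1)$ with
$$\tau:=\kappa+\frac{(1+\kappa)^2\gamma}{2(1-\gamma)}\sqrt{\frac{1+\gamma}{1-\gamma}}<1.$$
(This holds for $\gamma\le1/4$ and $\kappa=1/2$.) Start from $(X^0,Y^0)\in\mathcal N(\tau\gamma,1)$, with $\theta_0=1$ and $k=0$.

**Step 1 (predictor).** Take an admissible direction at $(X^k,Y^k)$ with $\beta=0$. Let $\alpha_k\le1$ be the largest number such that
$$(X^k,Y^k)+\alpha(dX,dY)\in\mathcal N(\gamma,(1-\alpha)\theta_k)\quad\text{for all }\alpha\in[0,\alpha_k].$$
Call the endpoint $(\hat X^k,\hat Y^k)$ and put $\theta_{k+1}=(1-\alpha_k)\theta_k$. Stop if $\theta_{k+1}\le\epsilon$.

**Step 2 (corrector).** Add to $(\hat X^k,\hat Y^k)$ an admissible direction with $\beta=1$, obtaining $(X^{k+1},Y^{k+1})$. Increase $k$ and return to Step 1. ∎

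The output lies in $\mathcal F(\theta)$ for some $\theta\le\epsilon$, and its gap is at most $(1+\gamma)n\epsilon$. Let $K$ be the number of predictor steps.

Let $N_\gamma$ be the least number of intervals into which $[\epsilon,1]$ can be divided so that each closed interval carries an affine map $\theta\mapsto(\bar X(\theta),\bar Y(\theta))\in\mathcal N(\gamma,\theta)$. The segments need not join, and they may be chosen with full knowledge of the solution.

For $\rho\in(0,1)$ and $r\ge1$, define $N_{\rho,r}$ in the same way from
$$\mathcal M(\rho,r,\theta)=\{(X,Y)\in\mathcal F(\theta)\cap(\mathcal S_{++}\times\mathcal S_{++}):\ \rho I\preceq W\preceq\rho^{-1}I,\ \|W-I\|_F\le r\}.$$
For $r=\sqrt n/\rho$ this is the two-sided wide neighborhood.

**Theorem 3.2.** *Suppose that (1) has a solution. Every run of Algorithm 3.1 keeps $(X^k,Y^k)\in\mathcal N(\tau\gamma,\theta_k)$ and terminates. The following hold, with positive constants $C,c,\Lambda_0$ that depend only on $\gamma$, $\kappa$ and, where they occur, $\rho$ or $\gamma'$.*

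*(a) For all $\rho\in(0,1)$ and $r\ge1$,*
$$K\le C\Big(r\sqrt{N_{\rho,r}(N_{\rho,r}+L)}+(1+\Lambda)L\Big).$$

*(b) For every $\gamma'\in(0,1)$,*
$$N_\gamma\le K\le C\big(N_{\gamma'}+(1+\Lambda)L\big).$$

*(c) If $\Lambda\ge\Lambda_0$, every instance has a run with $K\ge c(N_\gamma+\Lambda L)$. Its predictors have $\|R\|_F\le\Lambda$ and its correctors have $R=0$.*

*(d) With $\omega=(X^0\bullet Y^*+X^*\bullet Y^0)/n$, we have $K\le C\big(\sqrt{nL(L+\omega)}+\Lambda L\big)$.*

**Remark 3.3.** For $\gamma\le1/4$, Lemma 2.1 and (b) give $K+L=\Theta(N_\gamma+L)$ for all MZ and KSH directions, even if the choice changes at every step. For the class of [12] with fixed $\kappa+\lambda>0$ and large $n$, parts (b) and (c) show that the slowest run has length $\Theta(N_\gamma+\sqrt nL)$. In (d), $\omega\le2$ if the initial point is feasible, or if $X^*\preceq X^0$ and $Y^*\preceq Y^0$. ∎

### The Additive Term

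Put $\zeta_k=\delta+\|R\|_F+\|AB\|_F$, evaluated for the $k$th predictor. The *capped algorithm* is Algorithm 3.1 with $\kappa=1/2$, $\Lambda=0$, accurate directions in both steps, and $\alpha_k$ replaced by
$$\min\big\{\alpha_k,\ \max\{1/2,\,1-\zeta_k^{1/3}\}\big\}.$$

**Theorem 3.4.** *There is an absolute constant $\gamma_0\in(0,1/4]$ with the following property. If (1) has a solution, $\gamma\le\gamma_0$ and $\gamma'\in(0,1)$, then the capped algorithm satisfies*
$$K\le C\Big(N_{\gamma'}+\frac{L}{\log(2+L/N_{\gamma'})}\Big),$$
*where $C$ depends only on $\gamma$ and $\gamma'$.*

For the lower bound, consider problems that depend on a real parameter $\xi$. An *algebraic method of degree $D\ge2$* keeps a finite real vector $v$ whose first entry is $\xi$. Initially $v=(\xi)$. For each step, at most $D$ triples $(p,g,G)$ of polynomials in $(v,\alpha)$ of degree at most $D$ are fixed in advance, with $G$ vector-valued. In that step the method does the following.

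1. It selects, by any rule, a triple with $p(v,\cdot)\not\equiv0$ and a real root $\alpha$ of $p(v,\cdot)$ with $g(v,\alpha)\ne0$.
2. It replaces $v$ by $G(v,\alpha)/g(v,\alpha)$.

The method may stop at any time, with its output in fixed positions of $v$. It need not follow any path.

By Cramer's rule, solving a linear system of polynomial size is a step of degree $n^{O(1)}$. An iteration of either algorithm above with the HRVW-KSH-M or AHO direction consists of $O(1)$ such steps. An exact eigendecomposition is not counted as a single step.

**Theorem 3.5.** *Let $\gamma\in(0,1)$, let $m\ge22/\gamma$ be an integer, and put $n=2m+1$ and $\epsilon=(2m)^{-2m}/n$. There is a family of SDPs, with data affine in $\xi\in[-1,1]$, such that:*

*(a) the initial point $(I,I)$ is feasible and $N_\gamma=1$ for every $\xi$;*

*(b) an algebraic method of degree $D$ that returns, for every $\xi$, a feasible pair with $X\bullet Y\le2n\epsilon$ takes at least $(m-6)/(6\log_2D)$ steps for some $\xi$.*

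*For $D=n^{O(1)}$ this is $\Omega(L/\log^2L)$ steps.*

In this model, the additive term in Theorem 3.4 is therefore optimal at $N=1$ up to a factor $O(\log\log(1/\epsilon))$.

## 4 Curvature of the Central Path

In this section $C$ denotes constants that depend only on $\rho$.

For $\theta\in(0,1]$, the space $\mathcal F(\theta)$ contains the positive definite pair $\theta(X^0,Y^0)+(1-\theta)(X^*,Y^*)$. A maximal monotone affine subspace containing a positive definite pair contains, for each $\mu>0$, exactly one positive definite pair with $XY=\mu I$ [7]. Let $(X_\theta,Y_\theta)\in\mathcal F(\theta)$ be this pair for $\mu=\theta$.

By monotonicity, the linearization of $Y-\theta X^{-1}$ is injective on $\mathcal F_0$. So the path is smooth, by the implicit function theorem. Dots denote $d/d\theta$. We have
$$(\dot X,\dot Y)\in\mathcal F_0+(X^0-X^*,Y^0-Y^*),\qquad(\ddot X,\ddot Y)\in\mathcal F_0.$$
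Put $s=\frac12\log\theta$, let primes denote $d/ds$, and define
$$U=\theta X_\theta^{-1/2}\dot XX_\theta^{-1/2},\qquad V=X_\theta^{1/2}\dot YX_\theta^{1/2},\qquad S=U-V,$$
$$f=\|I-S^2\|_F^2,\qquad\chi=(1+f)^{1/4}.$$
Differentiating $X_\theta Y_\theta=\theta I$ gives $U+V=I$, so $4UV=I-S^2$. Thus $f^{1/4}$ is the curvature of [5, 13], up to a constant factor. Since $\|S\|^2\le1+\sqrt f$, each of $\|S\|,\|U\|,\|V\|$ is at most $2\chi$. Also
$$-\dot X\bullet\dot Y\,d\theta=\tfrac12(\|S\|_F^2-n)\,ds.\tag{4}$$

**Lemma 4.1.** *$|f'|\le8\chi f$ and $|(1/\chi)'|\le2$.*

*Proof.* Let $U_2=\theta^2X_\theta^{-1/2}\ddot XX_\theta^{-1/2}$ and $V_2=\theta X_\theta^{1/2}\ddot YX_\theta^{1/2}$. Differentiating twice gives $U_2+V_2=-2UV$. Since $U_2\bullet V_2\ge0$, we get $\|U_2-V_2\|_F\le\sqrt f/2$.

The matrix $T=2\theta X_\theta^{-1}\dot X-I$ satisfies
$$X_\theta^{1/2}TX_\theta^{-1/2}=S,\qquad X_\theta^{1/2}T'X_\theta^{-1/2}=4(U-U^2+U_2)=2(U_2-V_2).$$
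Differentiating $f=\operatorname{Tr}(I-T^2)^2$ now gives $|f'|\le4f\|S\|\le8\chi f$. Hence $|\chi'|\le2\chi^2$. ∎

**Lemma 4.2.** *Let $(X,Y)\in\mathcal F(\theta)$ be positive definite with $W\succeq\rho I$, and let $\delta=\|W-I\|_F$ be arbitrary. Put $Q=X^{-1/2}X_\theta X^{-1/2}$ and $\Phi=\operatorname{Tr}(Q+Q^{-1}-2I)$. Then*
$$\Phi\le\delta^2/\rho^2,\qquad(Q-I)\bullet(Q^{-1}-W)\le\delta^2/\rho.$$
*Moreover, $\|Q^{\pm1/2}-I\|_F$ and $\|\log Q\|_F$ are at most $\delta/\rho$.*

*Proof.* Work in an eigenbasis of $Q$. Let $q_i$ be its eigenvalues, let $w_i\ge\rho$ be the diagonal entries of $W$, and put $z_i=q_i^{1/2}-q_i^{-1/2}$. Then $\Phi=\sum z_i^2$, $q_i-1=z_iq_i^{1/2}$ and $q_i^{1/2}\le1+\max\{z_i,0\}$. Hence
$$(q_i-1)(1-w_i)\le|z_i||1-w_i|+(1-\rho)z_i^2.$$
Since $X^{1/2}Y_\theta X^{1/2}=\theta Q^{-1}$, monotonicity gives
$$0\le(Q-I)\bullet(Q^{-1}-W)=\sum_i(q_i-1)(1-w_i)-\Phi\le\delta\sqrt\Phi-\rho\Phi.$$
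This proves the first two claims. The others hold because $|q_i^{\pm1/2}-1|$ and $|\log q_i|$ are at most $|z_i|$. ∎

Let $\lambda(S)$ be the nonincreasing vector of eigenvalues of $S$. For $P_1,P_2\in\mathcal S_{++}$, let $\ell(P_1,P_2)$ be the nonincreasing vector of the logarithms of the eigenvalues of $P_1^{-1}P_2$. The Gel'fand–Naimark theorem on singular values of products [2, Theorem III.4.5] gives the majorizations
$$\ell(P_1,P_3)-\ell(P_1,P_2)\prec\ell(P_2,P_3),\qquad\ell(P_1,P_3)-\ell(P_2,P_3)\prec\ell(P_1,P_2).\tag{5}$$

Fix $0<a<b\le1$ and put
$$h=\tfrac12\log(b/a),\qquad\ell=\ell(X_a/\sqrt a,\,X_b/\sqrt b).$$
The integrals in the next two lemmas run over the corresponding $s$-interval, which has length $h$. The idea of comparing the central path with a geodesic goes back to Nesterov and Todd [11].

**Lemma 4.3.** *For every nonincreasing $u\in\mathbb R^n$,*
$$\int\|\lambda(S)-u\|^2ds\le\sum_{i=1}^n\Big(2\,\frac{\cosh\ell_i-\cosh h}{\sinh h}+h-2u_i\ell_i+hu_i^2\Big).\tag{6}$$

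*Proof.* Put $\Delta X=X_b-X_a$ and $\Delta Y=Y_b-Y_a$. The pair $(\dot X,\dot Y)-(\Delta X,\Delta Y)/(b-a)$ lies in $\mathcal F_0$. Integrating its monotonicity inequality gives
$$\int_a^b\dot X\bullet\dot Y\,d\theta\ge\frac{\Delta X\bullet\Delta Y}{b-a}.$$
From $Y_\theta=\theta X_\theta^{-1}$ we compute
$$\Delta X\bullet\Delta Y=2\sqrt{ab}\sum_i(\cosh h-\cosh\ell_i),\qquad b-a=2\sqrt{ab}\sinh h.$$
By (4), therefore,
$$\int\|S\|_F^2\,ds\le nh+2\sum_i\frac{\cosh\ell_i-\cosh h}{\sinh h}.$$

Next let $P(s)=X_\theta/\sqrt\theta$. Then $P^{-1/2}P'P^{-1/2}=S$, so $\ell(P(s),P(s+t))=t\lambda(S(s))+O(t^2)$ uniformly as $t\downarrow0$. By (5), $\langle u,\ell(\cdot,\cdot)\rangle$ satisfies the triangle inequality. Refining partitions of the interval gives $\langle u,\ell\rangle\le\int\langle u,\lambda(S)\rangle\,ds$. Expanding the square in (6) completes the proof. ∎

**Lemma 4.4.** *Let $r\ge1$. Suppose that an affine map $(\bar X(\theta),\bar Y(\theta))\in\mathcal M(\rho,r,\theta)$ exists on $[a,b]$. Then*
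$$\int\chi\,ds\le h+Cr\sqrt{1+h},\qquad\int\chi\min\{1,f\}\,ds\le Cr^2.$$

*Proof.* The statement is invariant under $(X,Y)\mapsto(GXG^T,G^{-T}YG^{-1})$ for invertible $G$. So we may take $\bar X(a)$ and $\bar X(b)$ diagonal, with
$$\sqrt{a/b}\,\bar X(b)\bar X(a)^{-1}=J^2,\qquad J=\operatorname{diag}(e^{\bar\ell_i/2}),\qquad\bar\ell_1\ge\dots\ge\bar\ell_n.$$
Let $W_\theta,Q_\theta$ be the matrices of Lemma 4.2 at $(\bar X(\theta),\bar Y(\theta))$. That lemma and (5) give
$$\|\ell-\bar\ell\|\le2r/\rho.\tag{7}$$

*Step 1: the numbers $|\bar\ell_i|$ are close to $h$.* This is a quantitative form of the polarization argument of [1].

The diagonal entries $w_i(\theta)=\bar X_{ii}(\theta)\bar Y_{ii}(\theta)/\theta$ of $W_\theta$ lie in $[\rho,1/\rho]$ and satisfy $\sum_i\log^2w_i(\theta)\le r^2/\rho^2$. Every affine function $x$ satisfies $x(\sqrt{ab})=(\sqrt b\,x(a)+\sqrt a\,x(b))/(\sqrt a+\sqrt b)$. Applying this to $\bar X_{ii}$ and $\bar Y_{ii}$ gives
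$$w_i(\sqrt{ab})=\frac{(1+e^{\bar\ell_i})w_i(a)+(1+e^{-\bar\ell_i})w_i(b)}{2+2\cosh h}.$$
Therefore
$$\nu_i:=\log\frac{1+\cosh\bar\ell_i}{1+\cosh h}=\int_h^{|\bar\ell_i|}\tanh\frac x2\,dx$$
equals $\log w_i(\sqrt{ab})$ minus the logarithm of a number between $w_i(a)$ and $w_i(b)$. So $|\nu_i|\le C$ and $\|\nu\|\le Cr$.

By concavity of $\tanh$,
$$|\nu_i|\ge\tfrac12\big||\bar\ell_i|-h\big|\tanh\big(\tfrac12\max\{|\bar\ell_i|,h\}\big).$$
Distinguishing whether this maximum exceeds $1$, we obtain
$$\big||\bar\ell_i|-h\big|\le C,\qquad\|J^{\pm1}\|^2\le Ce^h.\tag{8}$$
The same inequality then yields
$$\sum_i(|\bar\ell_i|-h)^2\le Cr^2\quad(h\ge1),\qquad\sum_i(\bar\ell_i^2-h^2)^2\le Cr^2\quad(h\le1).\tag{9}$$

*Step 2: exponential tails.* Put $t_i=|\ell_i|-h$. We claim that, for some $C_1>0$ depending only on $\rho$,
$$\sum_{i:\,t_i>C_1}e^{t_i}\le Cr^2.\tag{10}$$
The pairs $(X_\theta-\bar X(\theta),Y_\theta-\bar Y(\theta))$ lie in $\mathcal F_0$. Apply monotonicity to the difference of those at $b$ and $a$, divide by $\sqrt{ab}$, and use Lemma 4.2. The result is
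$$J(Q_b-I)J\bullet(Q_a^{-1}-W_a)+J^{-1}(Q_a-I)J^{-1}\bullet(Q_b^{-1}-W_b)\le\frac{a+b}{\sqrt{ab}}\,\frac{r^2}\rho\le Ce^hr^2.\tag{11}$$

Split each $G\in\{Q_a^{\pm1},Q_b^{\pm1}\}$ spectrally as $G=G^\flat+G^\sharp$, where $G^\flat=\min\{G,2I\}$ and $G^\sharp\succeq0$. Comparing eigenvalues gives
$$\|G^\flat-I\|_F^2\le2\Phi\le Cr^2,\qquad\operatorname{Tr}G^\sharp\le\Phi\le Cr^2.$$
Expand (11) using these splittings. The factors of the form $G^\flat-I$ and $G^\flat-W_\theta$ have spectral norm at most $C$ and Frobenius norm at most $Cr$. By (8), every term with at most one $\sharp$ therefore has absolute value at most $Ce^hr^2$. The two remaining terms are nonnegative, so each of them is also at most $Ce^hr^2$.

Take $G=Q_b$ and $H=Q_a^{-1}$. We have just shown that $JG^\sharp J\bullet H^\sharp\le Ce^hr^2$. The numbers $e^{\ell_i}$ are the eigenvalues of $HJGJ$. Hence the $e^{\ell_i/2}$ are the nonzero singular values of
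$$\begin{pmatrix}(H^\flat)^{1/2}\\(H^\sharp)^{1/2}\end{pmatrix}J\begin{pmatrix}(G^\flat)^{1/2}&(G^\sharp)^{1/2}\end{pmatrix}.$$
The upper left block has spectral norm at most $2\|J\|$. The other three blocks have squared Frobenius norm at most $Ce^hr^2$. Weyl's inequality for singular values gives
$$\sum_i\max\{e^{\ell_i/2}-2\|J\|,0\}^2\le Ce^hr^2.$$
The same argument with $Q_a,Q_b^{-1},J^{-1}$ treats the numbers $-\ell_i$. Choosing $C_1$ with $16\|J^{\pm1}\|^2\le e^{h+C_1}$ proves (10).

*Step 3: long intervals.* For a vector $u$, put $g(s)=\|\lambda(S)-u\|$. Then
$$\sqrt f\le\|(u_i^2-1)_i\|+2g\max_i|u_i|+g^2,\qquad\chi^2\le1+\sqrt f.\tag{12}$$
Let $h\ge1$. Take $u_i=1$ if $\ell_i\ge0$, and $u_i=-1$ otherwise. The $i$th summand of (6) is
$$\frac2{\sinh h}\big(\cosh(h+t_i)-\cosh h-t_i\sinh h\big).$$
It is at most $Ct_i^2$ if $t_i\le C_1$, by Taylor's theorem, and at most $Ce^{t_i}$ otherwise. By (7), (9) and (10), $\int g^2ds\le Cr^2$.

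By (12), $\chi\le1+g$ and $\chi\min\{1,f\}\le18g^2$. Both assertions follow, the first by Cauchy–Schwarz.

*Step 4: short intervals.* Let $h\le1$ and take $u=\bar\ell/h$. With the entire function $F(x)=\cosh\sqrt x$, the $i$th summand of (6) is
$$\frac2{\sinh h}\Big(F(\ell_i^2)-F(h^2)-\frac{dF}{dx}(h^2)\,(\ell_i^2-h^2)\Big)+\frac{(\ell_i-\bar\ell_i)^2}h.$$
If $t_i>C_1$, the first term is at most $Ce^{t_i}/h$. Otherwise it is at most $C(\ell_i^2-h^2)^2/h$, and (8) gives $|\ell_i^2-h^2|\le|\bar\ell_i^2-h^2|+C|\ell_i-\bar\ell_i|$. By (7), (9) and (10), $\int g^2ds\le Cr^2/h$.

By (8), (9) and (12), $\chi^2\le Cr/h^2+2g^2$. Hence
$$\int\chi\,ds\le\Big(h\int\chi^2ds\Big)^{1/2}\le Cr,$$
which implies both assertions. ∎

## 5 Convergence of the Algorithms

**Lemma 5.1.** *For a direction at $(X,Y)\in\mathcal N(\gamma,\theta)$, put*
$$\pi(\alpha)=1-\alpha+\alpha\beta,\qquad\psi(\alpha)=(1-\alpha)\delta+\alpha\|R\|_F+\alpha^2\|AB\|_F.$$
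*Suppose that $\pi>0$ and $\psi\le\gamma\pi$ on $[0,\bar\alpha]\subset[0,1]$. Then $(X,Y)+\alpha(dX,dY)\in\mathcal N(\psi(\alpha)/\pi(\alpha),\pi(\alpha)\theta)$ on that interval.*

*Proof.* The point lies in $\mathcal F(\pi\theta)$. The product of its two matrices is similar to $\theta M$, where $M=(I+\alpha A)(W+\alpha B)$. The symmetric part of $M-\pi I$ is $(1-\alpha)(W-I)+\alpha R+\alpha^2A\circ B$. Hence $\operatorname{Tr}(M-\pi I)^2\le\psi^2$.

While both matrices are positive definite, this is the required estimate, and it gives $\det M\ge((1-\gamma)\pi)^n$. By continuity, neither matrix becomes singular on $[0,\bar\alpha]$. ∎

**Lemma 5.2.** *For a direction with $\beta=0$ at $(X,Y)\in\mathcal N(\gamma,\theta)$, put $p=\|R\|_F+\delta\chi$, with $\chi$ and $f$ evaluated at $\theta$. Then*
$$(1-\gamma)\|A\|\le\|R\|_F+C\chi,\qquad\|AB\|_F\le\sqrt f/4+Cp(\chi+p).$$
*The constant depends only on $\gamma$, and is absolute for $\gamma\le1/4$.*

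*Proof.* Take $Q$ from Lemma 4.2, with $\rho=1-\gamma$. The matrix $O=Q^{-1/2}X^{-1/2}X_\theta^{1/2}$ is orthogonal. Put $\tilde U=OUO^T$ and $\tilde V=OVO^T$.

The pair $(dX,dY)+\theta(\dot X,\dot Y)$ lies in $\mathcal F_0$. Its scaled form is
$$A_1=A+Q^{1/2}\tilde UQ^{1/2},\qquad B_1=B+Q^{-1/2}\tilde VQ^{-1/2},$$
so $A_1\bullet B_1\ge0$. By Lemma 4.2, $A_1$ and $B_1$ differ from $A+\tilde U$ and $B+\tilde V$ by at most $C\delta\chi$ in Frobenius norm. Since $\tilde U+\tilde V=I$, it follows that $\|B_1+A_1\circ W-R\|_F\le C\delta\chi$. Now (3) gives
$$(1-\gamma)\|A+\tilde U\|_F\le\|R\|_F+C\delta\chi,\qquad\|B+\tilde V\|_F\le Cp.$$
The claims follow from $\|\tilde U\|,\|\tilde V\|\le2\chi$ and $\|\tilde U\tilde V\|_F=\sqrt f/4$. ∎

*Proof of Theorem 3.2.* In a corrector step, $A\bullet B\ge0$ and $\|B+A\circ W\|_F\le(1+\kappa)\gamma$. By (3), $\|AB\|_F\le(\tau-\kappa)\gamma$. So $\psi(\alpha)\le(1-\alpha)\gamma+\alpha\tau\gamma$, and Lemma 5.1 places the new point in $\mathcal N(\tau\gamma,\theta_{k+1})$.

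Write $s_k,\chi_k,f_k$ for the values at $\theta_k$. In a predictor step, (2) and Lemma 5.2 give $\|R\|_F\le\kappa\|R\|_F+C\chi_k+\Lambda$. Hence $\|R\|_F\le C(\chi_k+\Lambda)$ and $\|AB\|_F\le C(\chi_k+\Lambda)^2$.

By Lemma 5.1, every $\alpha\le1/2$ with $\alpha\|R\|_F+\alpha^2\|AB\|_F\le(1-\tau)\gamma/2$ is allowed. Thus
$$\alpha_k\ge\frac{2c}{\chi_k+\Lambda}\tag{13}$$
for a constant $c\le1/4$. As $\chi$ is bounded for $\theta\in[\epsilon,1]$, the run terminates.

For $k\le K-2$, the intervals $I_k=[s_k-c/(\chi_k+\Lambda),\,s_k]$ lie in $[-L/2,0]$ and have disjoint interiors. By Lemma 4.1, on $I_k$ we have $\frac23\chi_k\le\chi\le2\chi_k$ and $f\ge e^{-4}f_k$. Therefore
$$K\le1+C\int_{-L/2}^0(\chi+\Lambda)\,ds.\tag{14}$$
If $\Lambda=0$, we also get
$$\sum_{k<K}\min\{1,f_k\}\le1+C\int_{-L/2}^0\chi\min\{1,f\}\,ds.\tag{15}$$

(a) Apply Lemma 4.4 to the $N=N_{\rho,r}$ intervals of an optimal division. Their lengths $h_j$ sum to $L/2$, so $\sum_j\sqrt{1+h_j}\le\sqrt{N(N+L)}$. Insert this in (14).

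(b) The predictor segments show that $N_\gamma\le K$. The upper bound follows from (a), because $\mathcal N(\gamma',\theta)\subset\mathcal M(1-\gamma',1,\theta)$.

(c) At an iterate $(X,Y)\in\mathcal N(\gamma,\theta)$, consider two predictor directions $(A^{(j)},B^{(j)})$, $j=0,1$. Let their residuals be $0$ and some $R$ with $\|R\|_F=\Lambda$. Suppose that both allow a step $\alpha\in(0,1/2]$, and call the endpoints $(X^{(j)},Y^{(j)})$.

Applying (8) to each segment gives $C^{-1}X\preceq X^{(j)}\preceq CX$. With $\vartheta=(1-\alpha)\theta$, Lemma 4.2 at the endpoints therefore gives
$$\|X^{-1/2}(X^{(j)}-X_\vartheta)X^{-1/2}\|_F\le C,\qquad\|X^{1/2}(Y^{(j)}-Y_\vartheta)X^{1/2}\|_F\le C\theta.$$
Subtracting, $\alpha(\|A^{(1)}-A^{(0)}\|_F+\|B^{(1)}-B^{(0)}\|_F)\le C$. Since
$$R=B^{(1)}-B^{(0)}+(A^{(1)}-A^{(0)})\circ W,$$
we obtain $\alpha\Lambda\le C_2$ for a constant $C_2$.

Put $\Lambda_0=4C_2$. If $\Lambda\ge\Lambda_0$, one of the two directions has $\alpha_k\le2C_2/\Lambda\le1/2$. Choosing it at every iteration gives $K\ge\Lambda L/(4C_2)$. Combine this with $K\ge N_\gamma$.

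(d) Put $\varphi(\theta)=X_\theta\bullet(Y^0-Y^*)+(X^0-X^*)\bullet Y_\theta$. Monotonicity for $(\dot X,\dot Y)-(X^0-X^*,Y^0-Y^*)$ gives $-\dot X\bullet\dot Y\le n-\dot\varphi$.

Comparing $(X_\epsilon,Y_\epsilon)$ with $\epsilon(X^0,Y^0)+(1-\epsilon)(X^*,Y^*)$ by monotonicity gives
$$\varphi(\epsilon)\le X_\epsilon\bullet Y^0+X^0\bullet Y_\epsilon\le n(2+\omega).$$
By Lemma 4.2, $X_1\preceq CX^0$ and $Y_1\preceq CY^0$, so $-\varphi(1)\le Cn\omega$. By (4),
$$\int_{-L/2}^0\|S\|_F^2\,ds\le Cn(L+\omega).$$
Finally $\chi^2\le1+\sqrt n+\|S\|_F^2$, so (14) and Cauchy–Schwarz give the claim. ∎

*Proof of Theorem 3.4.* The cap is at least $1/2$, so (13)–(15) remain valid. Put $N=N_{\gamma'}$ and $\sigma_k^2=\min\{1,f_k\}$. By (15) and Lemma 4.4, $\sum_{k<K}\sigma_k^2\le CN$.

Let $\delta_k$ and $\hat\delta_k$ be the values of $\delta$ before and after the $k$th predictor, and put $z_k=\min\{1,\zeta_k\}$. Below, $C_0$ denotes absolute constants.

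Accuracy and Lemma 5.2 give $\|R\|_F\le\frac13\|R\|_F+C_0\delta_k\chi_k$, so $p\le C_0\delta_k\chi_k$. If $f_k\le1$, then $\chi_k\le2$, and Lemma 5.2 yields
$$z_k\le C_0(\delta_k+\sigma_k).\tag{16}$$
If $f_k>1$, (16) is trivial. For the corrector, Lemma 2.1, (3) and Lemma 5.1 give $\delta_{k+1}\le4\hat\delta_k^2$.

Suppose that $0<z_k\le\gamma^{3/2}$. For $\alpha\le1-z_k^{1/3}$ we have
$$\psi(\alpha)\le z_k\le z_k^{2/3}(1-\alpha)\le\gamma(1-\alpha).$$
So the step reaches the cap, and
$$\theta_{k+1}=z_k^{1/3}\theta_k,\qquad\hat\delta_k\le z_k^{2/3}.\tag{17}$$
If $z_k=0$, the step is $1$ and the algorithm stops. If $z_k>\gamma^{3/2}$, we use $\hat\delta_k\le\gamma$. Whenever the algorithm continues, we thus have $\delta_{k+1}\le4\sqrt\gamma\,z_k$.

For a sufficiently small absolute $\gamma_0$, (16) now gives $z_{k+1}\le z_k/2+C_0\sigma_{k+1}$. Squaring and summing yields $\sum_{k<K}z_k^2\le CN$.

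Put $t=\min\{\gamma^{3/2},(2+L/N)^{-1/4}\}$. At most $CN/t^2\le CN\sqrt{2+L/N}$ indices have $z_k>t$. By (17), at most $1+3L/\log(1/t)$ indices have $z_k\le t$. Both counts are $O(N+L/\log(2+L/N))$. ∎

## 6 Lower Bound for Algebraic Methods

We place an iterated quadratic map at the end of a nearly straight central path. Encoding arithmetic by $2\times2$ semidefinite blocks is a known device [14]. So is bounding the number of steps by the growth of degrees [8].

*Proof of Theorem 3.5.* Put $\eta=1/m$. Divide the diagonal of $X$ into a scalar $z_0$ and $m$ blocks $\begin{pmatrix}p_i&x_i\\x_i&z_i\end{pmatrix}$. Entries outside these blocks are free. Minimize $\operatorname{Tr}X$ over $X\succeq0$ subject to $p_i=1$ for all $i$ and
$$x_1=\eta\xi(1-z_0),\qquad x_{i+1}=2\eta^{1-i}(z_i-z_0)-\eta^{i+1}(1-z_0)\quad(1\le i<m).$$
The identity is feasible. If $\mathcal L$ is the solution space of the homogeneous constraints, then $\mathcal F=(I+\mathcal L)\times(I+\mathcal L^\perp)$.

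(a) Define
$$a_1=\xi,\quad a_{i+1}=2a_i^2-1,\quad x_i^*=\eta^ia_i,\qquad y_m=1,\quad y_i=1+4\eta^2a_{i+1}y_{i+1}\quad(1\le i<m).$$
Let $X^*,Y^*$ be block diagonal, with scalar blocks $0$ and $y_0$ and remaining blocks
$$X_i^*=\begin{pmatrix}1&x_i^*\\x_i^*&(x_i^*)^2\end{pmatrix},\qquad Y_i^*=y_i\begin{pmatrix}(x_i^*)^2&-x_i^*\\-x_i^*&1\end{pmatrix}.$$
Choose $y_0$ so that $\operatorname{Tr}(X^*+Y^*)=n$. Then $X^*$ is feasible and $X^*Y^*=0$.

The space $\mathcal L$ is spanned by $X^*-I$ and the elements with $\Delta z_0=0$. The matrix $Y^*-I$ is orthogonal to $X^*-I$ by the choice of $y_0$. For an element with $\Delta z_0=0$, its inner product with $Y^*-I$ is
$$\sum_{i=1}^m(y_i-1)\Delta z_i-\sum_{i=1}^{m-1}4\eta^2a_{i+1}y_{i+1}\Delta z_i=0.$$
Thus $(X^*,Y^*)\in\mathcal F$.

Since $|a_i|\le1$, backward induction gives $|y_i-1|\le8\eta^2$ for $i\ge1$. The eigenvalues of $X^*+Y^*$ other than $y_0$ are $1+(x_i^*)^2$ and $y_i(1+(x_i^*)^2)$. Their distances from $1$ sum to at most $11/m$, so also $|y_0-1|\le11/m$. Hence all $y_i\ge1/2$, the pair solves (1), and $\|X^*+Y^*-I\|_F\le22/m\le\gamma$.

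On the segment $(X,Y)=\theta(I,I)+(1-\theta)(X^*,Y^*)$ the two matrices commute, and
$$XY-\theta I=\theta(1-\theta)(X^*+Y^*-I).$$
So $N_\gamma=1$.

(b) Put $M=2^{m-1}$. Then $a_m=T_M(\xi)$, the Chebyshev polynomial of degree $M$. A valid output has $z_m\ge x_m^2$ and $(X-X^*)\bullet(Y-Y^*)=0$. Therefore
$$2n\epsilon\ge X\bullet Y\ge X\bullet Y^*\ge\tfrac12(x_m-x_m^*)^2.$$
The number $u(\xi)=\eta^{-m}x_m$ thus satisfies
$$|u(\xi)-T_M(\xi)|\le1/M\qquad(-1\le\xi\le1).\tag{18}$$

Define the degree of a complex algebraic set as the sum of the degrees of its irreducible components. We use Bézout's inequality $\deg(Z_1\cap Z_2)\le\deg Z_1\cdot\deg Z_2$ [4].

We claim that the states reachable in exactly $j$ steps lie in an algebraic set of dimension at most $1$ and degree at most $D^{3j}$. This is clear for $j=0$. For the induction, take an irreducible component $Z$ and a triple $(p,g,G)$.

- If $p$ vanishes on $Z\times\mathbb C$, no state in $Z$ may use this triple.
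- Otherwise $(Z\times\mathbb C)\cap\{p=0\}$ has dimension at most $1$ and degree at most $D\deg Z$.
- Passing to the closure of the image under $G/g$ multiplies the degree by at most $D$, because a generic hyperplane pulls back to a hypersurface of degree at most $D$.

There are at most $D$ triples, so the claim follows.

Suppose that the method always stops within $j$ steps. Project to the two relevant coordinates and take the union over stopping times. We obtain a nonzero polynomial $\Pi$ of degree $d\le2D^{3j}$ with $\Pi(\xi,u(\xi))=0$ for all $\xi$. Taking its real or imaginary part, we may assume that $\Pi$ is real. Normalize it so that the maximum of $|\Pi|$ on $[-1,1]^2$ is $1$, attained at $(\xi_0,u_0)$.

Choose $u_1\in[-1+1/M,\,1-1/M]$ within $1/M$ of $u_0$. The polynomial $T_M$ maps each interval between consecutive points $\cos(i\pi/M)$ onto $[-1,1]$. So there is $\xi_1\in[-1,1]$ within $\pi/M$ of $\xi_0$ with $T_M(\xi_1)=u_1$. By (18), $(\xi_1,u(\xi_1))$ is a zero of $\Pi$ in the square, at $\ell_1$-distance at most $6/M$ from $(\xi_0,u_0)$.

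By Markov's inequality for polynomials, both partial derivatives of $\Pi$ are bounded by $d^2$ on the square. Hence $1\le6d^2/M$, and so $D^{6j}\ge M/24\ge2^{m-6}$. This proves (b). The last assertion follows from $L=\Theta(m\log m)$. ∎
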